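\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ls}{\mathrm{L}^{2}}
\newcommand{\Hs}{\mathrm{H}^{1}_{0}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title[A square-root law]{The energy needed to stabilize an unknown continuous-time system:\\ A square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much state and input energy a single experiment must spend before its continuous-time data, corrupted by process noise, become informative for stabilization. The unknown system has $n$ measured states and at most $n$ inputs. Its matrices, its flow over one time unit, and its inverse controllability Gramian are bounded in terms of a known number $\kappa$. For $n^{C}\le\kappa\le e^{n/C}$, where $C$ is an absolute constant, the optimal worst-case energy of a randomized experiment is $\exp(\Theta(\sqrt{n\log\kappa}))$. The upper bound is attained in open loop, and the lower bound holds for adaptive feedback experiments. In contrast, experiments that read the state at a fixed rate need energy $\kappa^{\Omega(n)}$. We also treat systems that are only stabilizable. If their matrices and their linear-quadratic cost are bounded by a known $\kappa\in[n,e^n]$, then a randomized adaptive strategy stabilizes them with total energy $\exp(O(\sqrt n\log^{3/2}\kappa))$.
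\end{abstract}

\maketitle

\section{Introduction}

\subsubsection*{Motivation and literature review}
Data are informative for stabilization if one controller stabilizes every system that could have produced them \cite{Waarde}. For continuous-time systems with process noise, Wakaiki \cite{W1} characterized the quadratic version of this property by a linear matrix inequality (LMI) built from synthesis operators. The method was extended to input-output data in \cite{W2} and to further noise sources in \cite{W3}. These tests use the whole trajectory rather than samples of it, and they take the data as given. They leave open what informative data cost, and whether the information between samples lowers that cost.

The cost matters because an unstable system diverges while it is being examined. In discrete time, each step reveals a single matrix-vector product. Chen and Hazan \cite{CH} showed that, as a result, every control algorithm incurs a cost exponential in the state dimension $n$ on some well-controllable system. In continuous time and without noise, an arbitrarily short and weak experiment identifies a controllable system. With noise, a fast experiment needs large inputs, because the system attenuates high frequencies, and a slow experiment lets the state grow. The optimal cost could therefore lie anywhere between polynomial and exponential.

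In discrete time, the exponential cost can be reduced when there are few unstable modes \cite{HWQ}, and exponential sample complexity is known for long chains that are hard to excite \cite{Tsiamis}. Minimal experiments for robust stabilization are studied in \cite{PD}. In continuous time, \cite{Wang} designs online experiments that guarantee a rank condition for filtered data, and \cite{HF} examines numerically how the dimension and the horizon affect stabilization. To our knowledge, the dependence of the optimal energy on the dimension has not been determined in continuous time.

\subsubsection*{Contributions and comparisons}
We assume that the full state is measured, that there are at most $n$ inputs, and that the only disturbance is process noise with a known bound. A known number $\kappa$ bounds the conditioning of the system; see Definition~\ref{def:classes}. The results are as follows.
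\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item For controllable systems and $n\le\kappa\le e^n$, a random open-loop input yields, with high probability, data that are informative for quadratic stabilization. The energy is $\exp(O(\sqrt{n\log\kappa}))$, whatever the number of unstable modes (Theorem~\ref{thm:upper}).
\item For $n^C\le\kappa\le e^{n/C}$, the exponent is optimal up to a constant factor, even among randomized adaptive feedback strategies (Theorem~\ref{thm:lower}).
\item A strategy that reads the state through $\varrho$ samples or modulating functions per unit time can be forced to let the state grow to $\kappa^{n/(8\varrho)}/2$ (Proposition~\ref{prop:rate}).
\item For systems that are only stabilizable and $n\le\kappa\le e^n$, a randomized adaptive strategy finds a stabilizing gain and regulates the state with total energy $\exp(O(\sqrt n\log^{3/2}\kappa))$ (Theorem~\ref{thm:stabilizable}).
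\end{enumerate}
Thus continuous-time data remove the exponential barrier for polynomially conditioned systems, but no strategy makes the worst-case cost polynomial. The results concern growth rates, and the constants are not optimized.

Several tools are borrowed. The upper bound uses classical interpolation by Blaschke products \cite{Garnett} and a small-ball and covering argument of the kind used in \cite{SMTJR}. The lower bound uses rotational invariance under matrix-vector queries, as in \cite{BHSW,CH}; a related problem, recovering prescribed entries of a matrix from such queries, is studied in \cite{Amsel}. Designing a controller for a data-consistent model, as we do in (iv), is a standard adaptive device; see, e.g., \cite{Ho}. The new ingredients are the excitation estimate of Proposition~\ref{prop:excite} and the family of systems in Section~\ref{sec:family}.

\subsubsection*{Organization}
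Section~\ref{sec:prelim} defines the experiments and the classes of systems. Sections~\ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:stab} treats stabilizable systems, and Section~\ref{sec:conclusion} concludes the paper.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and Hilbert space norms. Adjoints are denoted by $*$, the imaginary unit by $\ii$, and the first unit vector by $e_1$. The space $\Hs[0,\tau]$ carries the norm $\|\phi'\|_{\Ls}$. Real operators are extended to complex arguments by linearity. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $n\ge3$, $m\le n$, and $\kappa\ge3$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Data and synthesis operators}
Consider the system
\begin{equation}\label{eq:sys}
x'=Ax+Bu+w,\qquad x(t)\in\R^n,\quad u(t)\in\R^m,\quad |x(0)|\le1.
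\end{equation}
Following \cite{W1}, the synthesis operator of a square-integrable function $f$ maps $\phi\in\Hs[0,\tau]$ to $\int_0^\tau\phi f\,dt$. Let $X$, $U$, and $W$ be the synthesis operators of $x$, $u$, and $w$, and put
\[
X_{\mathrm d}\phi\coloneqq-\int_0^\tau\phi'x\,dt,\qquad Z\coloneqq\col XU.
\]
Integration by parts in \eqref{eq:sys} gives $X_{\mathrm d}=[A\;\;B]Z+W$.

We normalize the noise class of \cite{W1} to $\|W\|\le1$. For data $\mathfrak D=(x,u)$ on $[0,\tau]$, let $\Sigma_{\mathfrak D}$ be the set of pairs that satisfy the differential equation in \eqref{eq:sys} for some noise in this class. Any two such pairs satisfy
\begin{equation}\label{eq:two}
\big\|[\hat A-A\;\;\hat B-B]\,Z\big\|\le2.
\end{equation}

\begin{definition}
The data are \emph{informative for quadratic stabilization} if there are $P\succ0$ and $K$ with $(A+BK)P+P(A+BK)^\top\prec0$ for all $(A,B)\in\Sigma_{\mathfrak D}$.
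\end{definition}

The LMI in \cite[Section~5]{W1} decides this property and returns $K$.

\subsection{Experiments and their energy}
A locally square-integrable noise $w$ is \emph{admissible} if its primitive $g(t)\coloneqq\int_0^tw\,ds$ satisfies $\|g\|_{\Ls(0,\infty)}\le1$. On every bounded interval we then have $W\phi=-\int\phi'g\,dt$, and hence $\|W\|\le1$. The condition $\|W\|\le1$ alone would allow arbitrarily large impulses near $t=0$, which amount to an unbounded initial state.

\begin{definition}
A \emph{strategy} operates in consecutive phases, finitely many of which begin in any bounded interval. At the start of a phase, it chooses a duration, a gain $K$, and a locally square-integrable signal $v$, as measurable functions of the past data and of fresh random variables. It then applies $u=Kx+v$. The \emph{energy} spent by time $\tau$ is
\[
E(\tau)\coloneqq\int_0^\tau\big(|x|^2+|u|^2\big)\,dt.
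\]
A noise is \emph{nonanticipating} if its values before any time $t$ do not depend on random variables drawn at or after $t$.
\end{definition}

Phases may be arbitrarily short. The definition therefore includes nonlinear adaptive controllers with an arbitrarily small reaction time.

\subsection{Classes of systems}
\begin{definition}\label{def:classes}
Consider pairs $(A,B)$ with $\|A\|,\|B\|\le\kappa$. Such a pair belongs to $\mathcal C_{n,m}(\kappa)$ if
\[
\max_{0\le t\le1}\|e^{At}\|\le\kappa\quad\text{and}\quad\int_0^1e^{At}BB^\top e^{A^\top t}dt\succeq\kappa^{-2}I.
\]
It belongs to $\mathcal S_{n,m}(\kappa)$ if the Riccati equation
\[
A^\top\Pi+\Pi A-\Pi BB^\top\Pi+I=0
\]
has a solution with $0\preceq\Pi\preceq\kappa I$.
\end{definition}

For large $\kappa$, a controllable pair lies in $\mathcal C_{n,m}(\kappa)$ and a stabilizable pair lies in $\mathcal S_{n,m}(\kappa)$. Recall that for a stabilizable pair, the nonnegative solution $\Pi$ exists, is unique, and is positive definite, and that $x(0)^\top\Pi x(0)$ is the minimum of $E(\infty)$ when $w=0$; see, e.g., \cite{Sontag}. We call $K_*\coloneqq-B^\top\Pi$ the \emph{optimal gain}. It satisfies
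\begin{equation}\label{eq:lyap}
(A+BK_*)^\top\Pi+\Pi(A+BK_*)=-(I+K_*^\top K_*).
\end{equation}

\begin{lemma}\label{lem:lq}
\textup{a)} $\mathcal C_{n,m}(\kappa)\subseteq\mathcal S_{n,m}(\kappa^{10})$.

\textup{b)} If $(A,B)\in\mathcal S_{n,m}(\kappa)$ and $\re s\ge-1/(4\kappa)$, then
\[
\left\|\col I{K_*}(sI-A-BK_*)^{-1}\right\|\le4\kappa.
\]
\end{lemma}
\begin{proof}
a) The minimum-energy input that steers a unit vector to the origin in time $1$ has $\|u\|_{\Ls}\le\kappa^2$. The state remains bounded by $\kappa+\kappa^4$, so the energy is at most $5\kappa^8\le\kappa^{10}$.

b) Let $(sI-A-BK_*)x=b$ and $\zeta=(x,K_*x)$. By \eqref{eq:lyap},
\[
2\kappa|\zeta||b|\ge2\re(x^*\Pi b)=2(\re s)\,x^*\Pi x+|\zeta|^2\ge|\zeta|^2/2.\qedhere
\]
\end{proof}

In particular, a \emph{known} system in either class can be regulated with energy polynomial in $\kappa$.

\section{Informative experiments of small energy}\label{sec:upper}

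\begin{theorem}\label{thm:upper}
Let $n\le\kappa\le e^n$. There is a random open-loop input on an interval $[0,\tau]$ with $\tau=O(\sqrt{n/\log\kappa})$, depending only on $(n,m,\kappa)$, that has the following property. For each $(A,B)\in\mathcal C_{n,m}(\kappa)$, with probability at least $1-e^{-n}$, the data are informative for quadratic stabilization and
\[
E(\tau)\le\exp\big(O(\sqrt{n\log\kappa})\big),
\]
simultaneously for all $|x(0)|\le1$ and all admissible noises.
\end{theorem}

\subsection{A growing random multisine}
We describe the input with general parameters, since it is used again in Section~\ref{sec:stab}. Let $R\ge n$, $1/R\le a\le R$, and $S\ge1$. Define
\begin{gather*}
k\coloneqq\lceil30(n+\log R)\rceil,\qquad M\coloneqq64\sqrt{k\log R},\qquad T\coloneqq M/a,\\
h\coloneqq4\pi/T,\qquad N\coloneqq\lceil R^4/h\rceil+2k,\qquad s_j\coloneqq3a+\ii jh\quad(1\le j\le N).
\end{gather*}
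Since $R\ge3$, these numbers satisfy
\begin{equation}\label{eq:sizes}
\begin{gathered}
M\le4\pi k,\qquad e^M\ge R^{350},\qquad k\le R^5,\\
1/R\le T\le R^9,\qquad N\le R^{13},\qquad|s_j|\le R^{15}.
\end{gathered}
\end{equation}
Let the entries of $\xi_1,\dots,\xi_N\in\C^m$ be independent and uniform on the unit disk. The input is
\begin{equation}\label{eq:input}
u(t)\coloneqq2S\sum_{j=1}^N\re\big(\xi_je^{s_jt}\big),\qquad0\le t\le4T.
\end{equation}

In this subsection, we fix a pair $(A,B)$ such that
\begin{equation}\label{eq:growth}
\|A\|,\|B\|\le R\quad\text{and}\quad\|e^{At}\|\le Re^{at}\quad(t\ge0),
\end{equation}
and we define
\[
G(s)\coloneqq\col{(sI-A)^{-1}B}{I}.
\]
For $\re s\ge2a$, we have $\|(sI-A)^{-1}\|\le R^2$ and $\|G(s)\|\le2R^3$. We call $x$ a \emph{perturbed response} if $x'=Ax+Bu+g'$ on $[0,4T]$ for some $g\in\mathrm H^1$ with $\|g\|_{\Ls}\le1$ and $|x(0)-g(0)|\le S$.

The next result says that a direction that the experiment fails to excite is nearly orthogonal to the transfer function on a whole vertical line.

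\begin{proposition}\label{prop:excite}
Assume \eqref{eq:growth} and apply the input \eqref{eq:input}.

\textup{a)} Every perturbed response satisfies $|x(4T)-g(4T)|\le Se^{13M}$ and $E(4T)\le S^2e^{27M}$.

\textup{b)} With probability at least $1-e^{-n}/R$, the implication
\[
\|Z^*\eta\|\le R\quad\Longrightarrow\quad\sup_{\re\lambda=3a}|\eta^\top G(\lambda)|\le1/R
\]
holds for all perturbed responses and all $\eta\in\R^{n+m}$ with $|\eta|\le1$.
\end{proposition}

We need two lemmas. The first passes from randomly chosen input directions to all input directions, at all but $k$ frequencies.

\begin{lemma}\label{lem:net}
With probability at least $1-e^{-n}/R$, the following holds. If $\eta\in\R^{n+m}$, $|\eta|\le1$, and $\max_j|\eta^\top G(s_j)\xi_j|\le e^{-3M}$, then fewer than $k$ indices $j$ satisfy $|\eta^\top G(s_j)|>e^{-M}$.
\end{lemma}
\begin{proof}
Take an $e^{-4M}$-net of the unit ball with at most $(3e^{4M})^{n+m}\le e^{9nM}$ points. Suppose that $\eta$ violates the assertion. Since $|\xi_j|\le R$, a nearest net point $\eta_0$ satisfies $|\eta_0^\top G(s_j)\xi_j|\le2e^{-3M}$ for all $j$, and $|\eta_0^\top G(s_j)|\ge e^{-M}/2$ for at least $k$ indices. The latter property of $\eta_0$ is not random.

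A nonzero row vector $f$ has an entry of modulus at least $|f|/\sqrt m$. Conditioning on the other entries of $\xi_j$ gives $\Pr(|f\xi_j|\le t|f|)\le mt^2$. By independence, a fixed $\eta_0$ has both properties with probability at most $(16me^{-4M})^k\le e^{-3kM}$. The union bound is $e^{9nM-3kM}\le e^{-kM}\le e^{-n}/R$.
\end{proof}

The second lemma recovers the exceptional frequencies from the others.

\begin{lemma}\label{lem:blaschke}
Let $f=\eta^\top G$ with $\eta\in\R^{n+m}$ and $|\eta|\le1$. If fewer than $k$ indices satisfy $|f(s_j)|>e^{-M}$, then $|f(\lambda)|\le1/R$ whenever $\re\lambda=3a$.
\end{lemma}
\begin{proof}
Let $\lambda=3a+\ii\nu$ with $0\le\nu\le R^4$. Among the $2k$ indices with $\nu<jh\le\nu+2kh$, choose a set $J$ of $k$ indices such that $|f(s_j)|\le e^{-M}$. The functions
\[
b_j(s)\coloneqq\frac{s-s_j}{s-s_j+2a}
\]
have modulus at most $1$ for $\re s\ge2a$, with equality on the boundary. Put $y\coloneqq2a/h=M/(2\pi)$. For $j\in J$, Euler's product gives
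\[
\prod_{l\in J\setminus\{j\}}|b_l(s_j)|^{-1}\le\prod_{q=1}^\infty\Big(1+\frac{y^2}{q^2}\Big)=\frac{\sinh\pi y}{\pi y}\le e^{M/2}.
\]
Hence the interpolant
\[
f_J(s)\coloneqq\sum_{j\in J}f(s_j)\prod_{l\in J\setminus\{j\}}\frac{b_l(s)}{b_l(s_j)}
\]
is bounded by $ke^{-M/2}$ for $\re s\ge2a$.

Let $b\coloneqq\prod_{j\in J}b_j$. Since $M\le4\pi k$ and $\log(1+t)\ge t/2$ on $[0,1]$,
\begin{equation}\label{eq:root}
|b(\lambda)|\le\Big(1+\frac{M^2}{(4\pi k)^2}\Big)^{-k/2}\le\exp\Big(-\frac{M^2}{64\pi^2k}\Big)\le R^{-6}.
\end{equation}
The rational function $(f-f_J)/b$ is bounded on $\re s\ge2a$. The maximum principle yields
\[
|f(\lambda)|\le2R^3|b(\lambda)|+2ke^{-M/2}\le3R^{-3}.
\]

If $|s|\ge R^4$, then $\|(sI-A)^{-1}B\|\le2R^{-3}$. For $\nu>R^4$, comparison with the point $3a+\ii R^4$ therefore gives $|f(\lambda)|\le7R^{-3}\le1/R$. The case $\nu<0$ follows by conjugation.
\end{proof}

Inequality \eqref{eq:root} is the source of the square root. The experiment costs $e^{O(M)}$, and it bridges $k=O(n+\log R)$ missing frequencies as soon as $M^2$ is of order $k\log R$.

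\begin{proof}[Proof of Proposition~\ref{prop:excite}]
a) The noise-free equation has the particular solution
\[
x_p(t)\coloneqq2S\sum_j\re\big((s_jI-A)^{-1}B\xi_je^{s_jt}\big).
\]
By \eqref{eq:sizes}, both $|x_p(t)|$ and $|u(t)|$ are at most $SR^{18}e^{3at}$. The function $r\coloneqq x-g-x_p$ solves $r'=Ar+Ag$, so
\begin{equation}\label{eq:transient}
|r(t)|\le Re^{at}(S+SR^{18})+R^2e^{at}(2a)^{-1/2}\le SR^{20}e^{at}.
\end{equation}
Since $aT=M$, we obtain $|u|,|x-g|\le Se^{13M}$ on $[0,4T]$. The energy bound follows from $T\le R^9$.

b) Define $\phi_j$ to be zero on $[0,3T]$ and
\[
\phi_j(t)\coloneqq\frac{1-\cos(2\pi t/T)}{ST}\,e^{-s_jt},\qquad3T\le t\le4T.
\]
Its real and imaginary parts belong to $\Hs[0,4T]$, and $\|\phi_j'\|_{\Ls}\le e^{-8M}$ by \eqref{eq:sizes}. Each frequency $jh$ is a nonzero even multiple of $2\pi/T$. Orthogonality therefore gives
\[
Z\phi_j=G(s_j)\xi_j+\col{\int\phi_j(r+g)\,dt}{0}.
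\]
By \eqref{eq:transient}, the last vector has norm at most $2R^{20}e^{-6M}+2Re^{-9M}\le e^{-5M}$. If $\|Z^*\eta\|\le R$, it follows that
\[
|\eta^\top G(s_j)\xi_j|\le Re^{-8M}+e^{-5M}\le e^{-3M}\quad\text{for all }j.
\]
On the event of Lemma~\ref{lem:net}, the conclusion follows from Lemma~\ref{lem:blaschke}.
\end{proof}

\subsection{From excitation to informativity}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use \eqref{eq:input} with $R=\kappa^{12}$, $a=\log\kappa$, and $S=1$. Then \eqref{eq:growth} holds and $M=O(\sqrt{n\log\kappa})$. This gives the bound on $\tau=4T$, and Proposition~\ref{prop:excite}.a) gives the bound on the energy.

We claim that $ZZ^*\succeq R^2I$ on the event of Proposition~\ref{prop:excite}.b). Otherwise, some unit vector $\eta=(\eta_1,\eta_2)$ satisfies $|\eta^\top G|\le1/R$ on the line $\re\lambda=3a$. Letting $|\lambda|\to\infty$ gives $|\eta_2|\le1/R$, so $|\eta_1|^2\ge3/4$. The function
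\[
f(\nu)\coloneqq\eta_1^\top\big((3a+\ii\nu)I-A\big)^{-1}B
\]
is bounded by $2/R$, and by $2\kappa/|\nu|$ when $|\nu|\ge2\kappa$. Apply Plancherel's theorem and split the integral at $|\nu|=\kappa R$:
\[
\frac34\kappa^{-8}\le\int_0^\infty e^{-6at}|\eta_1^\top e^{At}B|^2dt=\frac1{2\pi}\int_\R|f|^2d\nu\le\frac{16\kappa}{2\pi R}\le3\kappa^{-11}.
\]
This contradicts $\kappa\ge3$ and proves the claim.

Let $(\hat A,\hat B)\in\Sigma_{\mathfrak D}$ and $D\coloneqq[\hat A-A\;\;\hat B-B]$. By \eqref{eq:two}, $\|D\|\le2/R$. Let $\Pi$ and $K_*$ belong to the true system, so that $\|\Pi\|\le\kappa^{10}$ by Lemma~\ref{lem:lq}.a). For $x\ne0$ and $\zeta=(x,K_*x)$, equation \eqref{eq:lyap} gives
\[
2x^\top\Pi(\hat A+\hat BK_*)x=-|\zeta|^2+2x^\top\Pi D\zeta\le-(1-4\kappa^{-2})|\zeta|^2<0.
\]
Thus $P=\Pi^{-1}$ and $K=K_*$ certify informativity.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that feedback and adaptation cannot improve the order of the exponent in Theorem~\ref{thm:upper}.

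\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. If $n^C\le\kappa\le e^{n/C}$, then there is $m\le n$ such that, for every strategy, one can choose a system in $\mathcal C_{n,m}(\kappa)$, an initial state of norm $1$, and an admissible nonanticipating noise for which the following holds with probability at least $1/2$. There is a finite time $t_*$ such that
\[
E(t_*)\ge\exp\big(c\sqrt{n\log\kappa}\big),
\]
and for every $\tau\le t_*$, the set $\Sigma_{\mathfrak D}$ of the data on $[0,\tau]$ contains a system that is not stabilizable.
\end{theorem}

For $\kappa$ in this range, consider the least energy with which informative data can be obtained with probability $2/3$, in the worst case over $m\le n$, the system, the initial state, and the noise. By Theorems~\ref{thm:upper} and \ref{thm:lower}, this energy is $\exp(\Theta(\sqrt{n\log\kappa}))$.

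\subsection{Matrix-vector queries}
A \emph{query} to a matrix $H$ is a vector $v$, and its answer is $Hv$. An algorithm may choose its queries adaptively and may use randomness independent of $H$. The first lemma is the standard consequence of rotational invariance.

\begin{lemma}\label{lem:frame}
Let $Q$ be a Haar-distributed orthogonal or unitary $d\times d$ matrix. If $y$ is computed from at most $q<d$ queries to $Q$, then
\[
\Pr\big(|e_1+Qy|\le1/2\big)\le\frac{4(q+1)}{3d}.
\]
\end{lemma}
\begin{proof}
Treat $y$ as a last query. After orthonormalizing and padding, there are exactly $q+1$ orthonormal queries, whose span contains $y$. Given the past, each answer is uniform on the unit sphere orthogonal to the earlier answers. Hence the answers span a uniformly distributed subspace, and the projection of $e_1$ onto it has mean squared norm $(q+1)/d$. On the event in question, this squared norm is at least $3/4$. Markov's inequality completes the proof.
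\end{proof}

We need a version in which $\ell$ such problems must be solved and a query cannot serve them all at once. For this purpose, we place them on the diagonal of a block matrix and mask them by large off-diagonal blocks. In the rest of this section, let $d\ge16$ and
\[
N\coloneqq\ell d,\qquad\alpha\coloneqq\frac1{50N},\qquad\beta\coloneqq50N^3.
\]
Let $Q_1,\dots,Q_\ell$ be Haar unitary $d\times d$ matrices, and let $\Gamma\in\C^{N\times N}$ have standard complex Gaussian entries, all independent. Define $H\in\C^{N\times N}$ by its $d\times d$ blocks
\begin{equation}\label{eq:H}
H_{jj}\coloneqq Q_j+\alpha\Gamma_{jj},\qquad H_{jr}\coloneqq\beta\Gamma_{jr}\quad(r\ne j).
\end{equation}

\begin{lemma}\label{lem:blocks}
If $y_1,\dots,y_\ell$ are computed from $q\le N/512$ queries to $H$, then
\[
\Pr\big(|e_1+Q_jy_j|\le1/2\text{ for all }j\big)\le1/3.
\]
\end{lemma}
\begin{proof}
We may assume that the queries $v_1,\dots,v_q$ are orthonormal. Let $\mathcal V$ be their span, and let $P_j\colon\C^N\to\C^d$ extract block $j$. The numbers $\omega_j\coloneqq\sum_t|P_jv_t|^2$ sum to $q$. Fix $j$ such that $\mathrm E\,\omega_j\le d/512$. Then
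\begin{equation}\label{eq:markov}
\Pr(\omega_j>d/64)\le1/8.
\end{equation}
The other block rows of $H$ are independent of row $j$, so we regard them as part of the algorithm's own randomness.

First, we rewrite the answers from row $j$. Let $L$ multiply block $j$ by $\alpha$ and the other blocks by $\beta$. Apply the Gram--Schmidt process to the queries in the norm $|Lv|$, obtaining $\tilde v_1,\dots,\tilde v_q$, and put $f_t\coloneqq P_j\tilde v_t$. The answers from row $j$ are equivalent to
\begin{equation}\label{eq:answers}
Q_jf_t+\gamma_t,\qquad t=1,\dots,q,
\end{equation}
where $\gamma_t=P_j\Gamma L\tilde v_t$. The vectors $L\tilde v_t$ are orthonormal, and each is determined by the past. Hence $\gamma_t$ is standard Gaussian given $Q_j$ and the past.

Next, we show that the $f_t$ lie close to a small subspace. Start with $\mathcal U_0=\{0\}$. If the distance from $f_t$ to $\mathcal U_{t-1}$ exceeds $1/N$, let $\mathcal U_t$ be the span of $\mathcal U_{t-1}$ and $f_t$. Otherwise let $\mathcal U_t=\mathcal U_{t-1}$. Put $p\coloneqq\dim\mathcal U_q$. We claim that
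\begin{equation}\label{eq:p}
p\le4\omega_j.
\end{equation}

Let $r$ be the number of singular values of $P_j|_{\mathcal V}$ that exceed $1/\sqrt2$, so that $r\le2\omega_j$. On a subspace of $\mathcal V$ of codimension $r$, we have $|P_jv|^2\le|v|^2/2$, and hence $|P_jv|\le|Lv|/\beta$. On all of $\mathcal V$, we have $|P_jv|\le|Lv|/\alpha$. Thus the singular values of $[f_1\;\cdots\;f_q]$ are at most $1/\alpha$, and all but $r$ of them are at most $1/\beta$. The $p$ selected columns span a volume of at least $N^{-p}$. If $p\ge r$, then
\[
N^{-p}\le\alpha^{-r}\beta^{-(p-r)},\quad\text{that is,}\quad(50N^2)^p\le(50N^2)^{2r}.
\]
This proves \eqref{eq:p}.

Finally, replace $f_t$ in the answer \eqref{eq:answers} by its orthogonal projection onto $\mathcal U_t$. Each conditional mean changes by at most $1/N$. By the chain rule, the relative entropy between the original and modified joint laws of $Q_j$ and the transcript is at most $q/N^2$. By Pinsker's inequality, their total variation distance is at most $1/32$.

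The modified transcript can be generated with one exact query to $Q_j$ each time $\mathcal U_t$ grows. Stop this procedure if it would need more than $d/16$ queries. By Lemma~\ref{lem:frame}, the event
\[
p\le d/16\quad\text{and}\quad|e_1+Q_jy_j|\le1/2
\]
has probability at most $1/6$ under the modified law. Together with \eqref{eq:markov} and \eqref{eq:p}, this bounds the original success probability by $1/8+1/6+1/32\le1/3$.
\end{proof}

\subsection{A family of well-conditioned systems}\label{sec:family}
The hard systems have a known front part that acts almost like a delay, followed by $\ell$ unstable blocks that are driven through $H$. The delay limits the number of queries that an experiment can make per unit time, however fast its input is.

We use complex states and inputs and identify $\C$ with $\R^2$. We also choose the time unit so that the interval $[0,1]$ in Definition~\ref{def:classes} becomes $[0,4\pi]$. Returning to the original unit multiplies $(A,B)$ by $4\pi$, divides the energy by $4\pi$, and decreases $\|g\|_{\Ls}$.

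Let $a\ge\log n$, let $\ell$ be odd, and assume that $10\ell d\le n$. Define
\[
\psi(t)\coloneqq\sum_{q>\ell/2}\binom\ell q\sin^{2q}(t/2)\cos^{2(\ell-q)}(t/2).
\]
This trigonometric polynomial has degree at most $\ell$. It is the probability of a majority of successes in $\ell$ trials with success probability $\sin^2(t/2)$. Hence $0\le\psi\le1$ and $\psi\ge1/2$ on $[\pi/2,3\pi/2]$. By Hoeffding's inequality, $\psi\le e^{-\ell/8}$ on $[0,1]$.

Put $\lambda_j\coloneqq a+2\ii j$ for $1\le j\le\ell$. The Hermitian matrix with entries
\[
\Psi_{jr}\coloneqq\int_0^\infty\psi(t)e^{-at}e^{2\ii(r-j)t}dt
\]
satisfies $\Psi\succeq e^{-5a}I$, as is seen by restricting its quadratic form to $[\pi/2,3\pi/2]$. Define
\[
c_r(t)\coloneqq\psi(t)\sum_{q=1}^\ell(\Psi^{-1})_{qr}e^{2\ii qt}=\sum_kc_{rk}e^{\ii kt},
\]
where $k$ ranges over the $4\ell$ integers with $-\ell<k\le3\ell$. Then $|c_{rk}|\le e^{O(a)}$ and
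\begin{equation}\label{eq:c}
\max_{0\le t\le1}|c_r(t)|\le e^{O(a)-\ell/8},\qquad
\sum_k\frac{c_{rk}}{\lambda_j-\ii k}=\int_0^\infty c_r(t)e^{-\lambda_jt}dt=\delta_{jr}.
\end{equation}

Given $H\in\C^{N\times N}$, consider the system with input $u\in\C^d$, states $\chi_k,z_j\in\C^d$, and equations
\begin{equation}\label{eq:hard}
\chi_k'=\ii k\chi_k+u,\qquad p_r\coloneqq\sum_kc_{rk}\chi_k,\qquad z_j'=\lambda_jz_j+\sum_rH_{jr}p_r+w_j.
\end{equation}
It has $10\ell d$ real states. To reach exactly $n$ states, append decoupled integrators with their own inputs. These play no further role. By \eqref{eq:c}, the variables
\[
\zeta_j\coloneqq z_j+\sum_{r,k}H_{jr}\frac{c_{rk}}{\lambda_j-\ii k}\chi_k
\]
satisfy
\begin{equation}\label{eq:zeta}
\zeta_j'=\lambda_j\zeta_j+H_{jj}u+w_j.
\end{equation}
In particular, the system is not stabilizable if some $H_{jj}$ is singular.

Let $H$ be given by \eqref{eq:H}, and call it \emph{regular} if the Frobenius norm of $\Gamma$ is at most $10N$. This has probability at least $0.99$ by Markov's inequality. For regular $H$,
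\begin{equation}\label{eq:regular}
\|H\|\le e^{O(a)}\quad\text{and}\quad\|H_{jj}-Q_j\|\le1/5\quad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:member}
There is an absolute constant $C_1$ such that, for regular $H$, the system \eqref{eq:hard} belongs to $\mathcal C_{n,m}(e^{C_1a})$, where $m=2d+n-10\ell d$.
\end{lemma}
\begin{proof}
The change to the coordinates $(\chi_k,H_{jj}^{-1}\zeta_j)$ and its inverse have norm at most $e^{O(a)}$. In these coordinates, the noise-free system consists of $d$ copies of a diagonal system with eigenvalues $\ii k$ and $\lambda_j$ and with input vector $(1,\dots,1)$. The bounds on $A$, $B$, and $e^{At}$ follow.

The quadratic form of the Gramian of the diagonal system is
\[
\int_0^{4\pi}|f_1(t)+e^{at}f_2(t)|^2dt,
\]
where $f_1$ and $f_2$ are $2\pi$-periodic and their Fourier coefficients are the conjugated coordinates of the vector. For $0\le t\le2\pi$, let $o_1$ and $o_2$ be the values of $f_1+e^{at}f_2$ at $t$ and $t+2\pi$. Then $|e^{at}f_2(t)|\le|o_1|+|o_2|$ and $|f_1(t)|\le2|o_1|+|o_2|$. By Parseval's identity, this Gramian is at least $(2\pi/7)I$.
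\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
a\coloneqq\frac{\log\kappa}{C_1},\qquad d\coloneqq\lfloor\sqrt{n/a}\rfloor,\qquad T\coloneqq\lfloor d/2048\rfloor,\qquad E_0\coloneqq e^{aT},
\]
and let $\ell$ be the largest odd integer not exceeding $n/(10d)$. By taking $C$ large, we ensure that $a\ge\log n$ and that $d$ exceeds any absolute constant needed below. Then $\ell\ge ad/11$ and $aT=\Theta(\sqrt{n\log\kappa})$. Draw $H$ as in \eqref{eq:H}, and start \eqref{eq:hard} from $\chi_k(0)=0$ and $z_j(0)=e_1/\sqrt\ell$.

\smallskip\noindent\emph{Step 1: The noise.}
For $t_0=\lfloor t\rfloor$, define
\[
\tilde p_r(t)\coloneqq\sum_kc_{rk}e^{\ii k(t-t_0)}\chi_k(t_0),\quad\text{so that}\quad p_r(t)-\tilde p_r(t)=\int_{t_0}^tc_r(t-s)u(s)\,ds.
\]
Let the noise acting on $z$ be $w\coloneqq H(\tilde p-p)$. Then
\begin{equation}\label{eq:masked}
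z_j'=\lambda_jz_j+(H\tilde p)_j.
\end{equation}
Use this noise until the time $t_*$, defined as the smaller of $T$ and the first time at which the energy reaches $E_0$. If $H$ is regular, then \eqref{eq:c} and \eqref{eq:regular} give
\begin{equation}\label{eq:small}
\|H\|\,|p(t)-\tilde p(t)|\le e^{O(a)-\ell/8+aT/2}\le e^{-\ell/10}\qquad(t\le t_*).
\end{equation}
Set $w=-\int_0^{t_*}w\,ds$ on $(t_*,t_*+1]$, and $w=0$ afterwards. The noise is nonanticipating. For regular $H$ it is admissible, because its primitive vanishes after $T+1$ and is bounded by $Te^{-\ell/10}$.

\smallskip\noindent\emph{Step 2: The experiment makes few queries.}
On $[t_0,t_0+1)$, the vector $\tilde p(t)$ is a known linear combination of the $4\ell$ vectors $(c_{rk}\chi_k(t_0))_{r=1}^\ell\in\C^N$. These vectors are known at time $t_0$. Once they have been submitted as queries to $H$, equation \eqref{eq:masked} allows the closed loop to be simulated exactly on this interval. Hence the experiment up to $t_*$ can be simulated with at most $4\ell T\le N/512$ queries.

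\smallskip\noindent\emph{Step 3: The data are not informative.}
Suppose that $H$ is regular, and let $\mathcal V$ be the span of the queries. Since $\dim\mathcal V\le N/2$, some coordinate vector $f$ has a projection $f_\perp$ onto $\mathcal V^\perp$ with $|f_\perp|^2\ge1/2$. Define
\[
\tilde H\coloneqq H-Hff_\perp^*/|f_\perp|^2.
\]
Then $\tilde H=H$ on $\mathcal V$, $\|\tilde H\|\le3\|H\|$, and $\tilde Hf=0$. The last identity shows that a diagonal block of $\tilde H$ is singular, so the system \eqref{eq:hard} with matrix $\tilde H$ is not stabilizable. By \eqref{eq:masked}, this system explains the data with the noise $\tilde H(\tilde p-p)$. By \eqref{eq:small}, the primitive of this noise has $\Ls$-norm at most $3T^{3/2}e^{-\ell/10}\le1$ on $[0,t_*]$. Thus the system belongs to $\Sigma_{\mathfrak D}$ for every $\tau\le t_*$.

\smallskip\noindent\emph{Step 4: The energy reaches $E_0$.}
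Let the simulation output
\[
y_j\coloneqq\sqrt\ell\int_0^{t_*}e^{-\lambda_jt}u(t)\,dt.
\]
Suppose that $H$ is regular and $E(t_*)<E_0$, so that $t_*=T$. At some time in $[T-1,T]$, the state has norm at most $\sqrt{E_0}$. Integrating \eqref{eq:zeta} from that time gives $|\zeta_j(T)|\le e^{O(a)}\sqrt{E_0}$. Integrating it from $0$ gives
\[
e_1+H_{jj}y_j=\sqrt\ell\Big(e^{-\lambda_jT}\zeta_j(T)-\int_0^Te^{-\lambda_jt}w_j\,dt\Big).
\]
Therefore
\[
|e_1+H_{jj}y_j|\le e^{O(a)}\big(e^{-aT/2}+e^{-\ell/10}\big)\le1/5.
\]
By \eqref{eq:regular}, we obtain $|y_j|\le3/2$, and hence $|e_1+Q_jy_j|\le1/2$, for every $j$. By Lemma~\ref{lem:blocks}, this has probability at most $1/3$.

Consequently, with probability at least $0.99-1/3>1/2$, the matrix $H$ is regular and $E(t_*)=E_0$. By averaging, there is a fixed regular $H$ for which $E(t_*)=E_0$ with probability at least $1/2$. Lemma~\ref{lem:member} and Step~3 complete the proof.
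\end{proof}

\begin{remark}
The law is unchanged for noise satisfying $|w(t)|\le1$. The noises in the preceding proof satisfy this bound. In Theorem~\ref{thm:upper}, such a noise has $\|g\|_{\Ls(0,\tau)}\le\tau^{3/2}$. It suffices to multiply the input and the bound on $\|W\|$ by $\max\{1,\tau^{3/2}\}$.
\end{remark}

\subsection{Reading the state at a fixed rate}
A strategy has \emph{rate} $\varrho>0$ if all its gains are zero, if it depends on the state only through readings $\int x\,d\mu$, and if it takes at most $1+\varrho t$ readings by time $t$. Here $\mu$ is a finite real measure supported in the past and chosen by the strategy. Samples $x(t)$ and the vectors $X\phi$ and $X_{\mathrm d}\phi$ are readings. The input between readings is unrestricted. The following result transfers the argument of \cite{CH} to such strategies.

\begin{proposition}\label{prop:rate}
Let $n\ge8$ and $T=n/(8\varrho)$. For every strategy of rate $\varrho$, there is a system in $\mathcal C_{n,n}(\kappa)$ such that, for $x(0)=e_1$ and $w=0$, with probability at least $1/2$,
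\[
|x(T)|\ge\frac{\kappa^{T}}2\quad\text{and}\quad E(T)\ge\frac{\kappa^{2T}/4-1}{2\log\kappa+1}.
\]
The readings up to time $T$ are also produced by a system that is not stabilizable.
\end{proposition}
\begin{proof}
Let $a=\log\kappa$, and consider $x'=ax+Qu$ with $Q$ Haar orthogonal. Then
\[
x(t)=e^{at}\big(e_1+Qy(t)\big),\qquad y(t)\coloneqq\int_0^te^{-as}u(s)\,ds.
\]
Each reading is thus obtained from one query to $Q$. Lemma~\ref{lem:frame} with $q\le1+n/8$, followed by averaging over $Q$, gives the first bound. The second follows from $(|x|^2)'\le(2a+1)(|x|^2+|u|^2)$. If $P$ is the orthogonal projection onto the span of the queries, then $(aI,QP)$ produces the same readings and is not stabilizable.
\end{proof}

\section{Systems that are only stabilizable}\label{sec:stab}

A system in $\mathcal S_{n,m}(\kappa)$ may have directions that no input excites, and unstable modes on many time scales. Informativity without prior knowledge is then unattainable in general. We instead ask for a stabilizing gain and count the energy over the whole time axis.

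\begin{theorem}\label{thm:stabilizable}
Let $n\le\kappa\le e^n$. There is a strategy, depending only on $(n,m,\kappa)$, that switches to a constant gain $K$ after a finite time and has the following property. For each $(A,B)\in\mathcal S_{n,m}(\kappa)$, each $|x(0)|\le1$, and each admissible nonanticipating noise, with probability at least $1-e^{-n}$, the matrix $A+BK$ is Hurwitz and
\[
E(\infty)\le\exp\big(O(\sqrt n\log^{3/2}\kappa)\big).
\]
\end{theorem}

By Lemma~\ref{lem:lq}.a) and Theorem~\ref{thm:lower}, the exponent is optimal up to a factor $O(\log\kappa)$ when $n^{10C}\le\kappa\le e^{n/C}$, in the worst case over $m$. The strategy halves a bound on the growth rate in each phase. It searches a nonconvex set of models, and we make no claim about its computational cost.

\begin{proof}
Put $R\coloneqq\kappa^{120}$ and $\sigma\coloneqq1/(4\kappa)$, and let $M=O(\sqrt{n\log\kappa})$ be as in Section~\ref{sec:upper}. Define
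\[
a_i\coloneqq2^{1-i}\kappa,\qquad S_i\coloneqq e^{13Mi},\qquad K_0\coloneqq0.
\]
Let $i_*=O(\log\kappa)$ be the first index with $a_{i_*}\le\sigma$.

In phase $i=0,\dots,i_*$, apply $u=K_ix+v$, where $v$ is the signal \eqref{eq:input} with parameters $(R,a_i,S_i)$ and fresh coefficients. Then choose $(\hat A,\hat B)\in\mathcal S_{n,m}(\kappa)\cap\Sigma_{\mathfrak D}$, where $\mathfrak D$ is the data of this phase. This set is compact and contains the true system, so we may take its lexicographically smallest element. Let $K_{i+1}$ be the optimal gain of $(\hat A,\hat B)$. All these gains have norm at most $\kappa^2$. After the last phase, use $K\coloneqq K_{i_*+1}$.

Write $F_i\coloneqq A+BK_i$. Our induction hypothesis is that $|x-g|\le S_i$ at the start of phase $i$ and that
\begin{equation}\label{eq:inv}
\|(sI-F_i)^{-1}\|\le\kappa^8\qquad(\re s\ge a_i).
\end{equation}
This holds for $i=0$. Assume that it holds for $i$.

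First, we apply Proposition~\ref{prop:excite}. We have $\|F_i\|\le\kappa^4$. Cauchy's formula on the boundary of $\{|s|\le2\kappa^4,\ \re s\le a_i\}$ gives $\|e^{F_it}\|\le2\kappa^{12}e^{a_it}$. Thus $(F_i,B)$ satisfies \eqref{eq:growth}. Part a) gives $|x-g|\le S_{i+1}$ at the end of the phase, and it bounds the energy of the phase by $\kappa^{O(1)}S_i^2e^{27M}$. Since the noise is nonanticipating, the fresh coefficients are independent of $F_i$. Hence part b) holds with conditional probability at least $1-e^{-n}/R$, and we work on this event.

Let $G$ be the transfer function of Section~\ref{sec:upper} for $(F_i,B)$, and put
\[
D\coloneqq[\hat A-A\;\;\hat B-B],\qquad J\coloneqq\begin{bmatrix}I&0\\K_i&I\end{bmatrix}.
\]
Then $\|D\|\le4\kappa$, $\|DJ\|\le\kappa^5$, and $(x,u)=J(x,v)$. By \eqref{eq:two}, part b) applies to each row of $\kappa^{-5}DJ$. Therefore
\begin{equation}\label{eq:line}
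\|DJG(\lambda)\|\le\kappa^6/R\qquad(\re\lambda=3a_i).
\end{equation}

Next, we move this estimate to the left. Let $K_*$ be the optimal gain of the true system, and define
\[
G_*(s)\coloneqq\col I{K_*}(sI-A-BK_*)^{-1}B+\col0I.
\]
By Lemma~\ref{lem:lq}.b), $\|G_*(s)\|\le\kappa^4$ for $\re s\ge-\sigma$. Its columns lie in $\Ker[sI-A\;\;{-B}]$, so
\[
G_*(\lambda)=JG(\lambda)[-K_i\;\;I]\,G_*(\lambda)\qquad(\re\lambda=3a_i).
\]
Thus $\|DG_*\|\le\kappa^{13}/R$ on this line by \eqref{eq:line}, while $\|DG_*\|\le\kappa^{13}$ for $\re s\ge-\sigma$. Hadamard's three-lines theorem and the maximum principle give
\begin{equation}\label{eq:three}
\|DG_*(s)\|\le\kappa^{13}R^{-1/6}=\kappa^{-7}\qquad\big(\re s\ge(a_i-\sigma)/2\big).
\end{equation}

Now let $s$ be as in \eqref{eq:three}, and suppose that $(sI-F_{i+1})z=b$. Define
\[
\zeta\coloneqq\col I{K_{i+1}}z,\qquad\zeta_*\coloneqq\col I{K_*}(sI-A-BK_*)^{-1}b.
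\]
Since $\zeta-\zeta_*\in\Ker[sI-A\;\;{-B}]$, we have $\zeta=\zeta_*+G_*(s)[-K_*\;\;I]\zeta$. Lemma~\ref{lem:lq}.b) and \eqref{eq:three} yield
\[
|D\zeta|\le16\kappa^2|b|+\kappa^{-4}|\zeta|.
\]
On the other hand, $(sI-\hat A-\hat BK_{i+1})z=b-D\zeta$. Applying Lemma~\ref{lem:lq}.b) to the model gives $|\zeta|\le4\kappa(|b|+|D\zeta|)$. Combining the two inequalities, we obtain
\[
|z|\le|\zeta|\le8\kappa(1+16\kappa^2)|b|\le\kappa^8|b|.
\]
This proves \eqref{eq:inv} for $i+1$. For $i=i_*$, it proves the same bound on the closed right half-plane, so $F\coloneqq A+BK$ is Hurwitz.

The total failure probability is at most $(i_*+1)e^{-n}/R\le e^{-n}$. After the last phase, $\tilde x\coloneqq x-g$ solves $\tilde x'=F\tilde x+Fg$ with initial norm at most $S_{i_*+1}$. The resolvent of $F$ at $\ii\nu$ is bounded by $\kappa^8$, and by $2/|\nu|$ for $|\nu|\ge2\kappa^4$. By Plancherel's theorem, the remaining energy is at most $\kappa^{O(1)}S_{i_*+1}^2$. Summing over the phases gives $E(\infty)\le e^{O(M\log\kappa)}$.
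\end{proof}

\section{Conclusion}\label{sec:conclusion}
For systems in $\mathcal C_{n,m}(\kappa)$ with $n^C\le\kappa\le e^{n/C}$, the worst-case energy of an optimal randomized experiment for stabilization is $\exp(\Theta(\sqrt{n\log\kappa}))$. An open-loop input followed by the synthesis-operator LMI attains this rate, whereas reading the state at a fixed rate costs $\kappa^{\Omega(n)}$. For systems that are only stabilizable, our upper and lower exponents differ by a factor of order $\log\kappa$. We do not know whether this factor is necessary, or whether a deterministic strategy can attain the square-root law. The corresponding law for input-output data is also open.

\end{document}
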